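\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Entropy Production Bounds for Monotone Runs\\ of Sampled Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean length of the monotone runs of a sampled SDE with additive noise tends to $2$ as the step size $\delta$ tends to zero. We ask how large it can be at a fixed step size. For every observable of every stationary continuous-time Markov process with entropy production rate $\sigma$, we show that it is at most the mean run length of a Brownian motion with constant drift $\sqrt{\sigma/2}$, provided that $\sigma\delta\ge2.3$. This bound is optimal. For smaller $\sigma\delta$ we prove it up to a factor $1.07$, and for SDEs we obtain an optimal bound at all step sizes from a fourth moment of the irreversible drift. We also show that the largest possible probability that the first run has length at least $\ell$ is asymptotic to $\sigma\delta/(4\log\ell)$. The proofs rest on an optimal Gaussian bound for the distance between a Markov process and its time reversal. No mixing assumption is needed.
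\end{abstract}

\noindent\textbf{AMS-Classification:} 60J25, 60H10, 60E15, 62M02, 82C31

\section{Introduction}

Time series that are modeled by stochastic differential equations (SDEs) often look smoother than a diffusion when they are sampled finely. Lindner, Schmei\ss{}er, Trolldenier and Wegener \cite{LSTW26} measure this by the lengths of \textit{monotone runs}, the maximal blocks of increments with a common sign. For a component $X$ of the solution to
\begin{equation}\label{eqSDE}
\dd\X_t=\mathbf F(\X_t)\,\dd t+\mathbf A\,\dd\mathbf W_t ,
\end{equation}
sampled with step size $\delta$, they prove that the mean run length $L(\delta)$ tends to $2$ as $\delta\to0$. They then choose subsampling rates at which the empirical mean is close to $2$. In their data it lies far above $2$ on small scales. This raises the question studied here: \textit{how long can the runs be at a fixed step size, and which property of the underlying dynamics limits them?}

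The bounds in \cite[Lemma 2.5]{LSTW26} involve the supremum of the drift. This is not the relevant quantity. For a reversible process, the previous and the next sample are independent and identically distributed given the present state. A change of direction therefore has probability at least $1/2$, and $L(\delta)\le2$ however large the drift is. Long runs require irreversibility, which is measured by the entropy production rate $\sigma$.

Several lower bounds on $\sigma$ are known. Those based on asymmetric correlations \cite{RMS26}, like the reversibility tests based on order patterns \cite{MHC18}, need an asymmetry in the observed series. Run lengths are invariant under time reversal, and so are all scalar stationary Gaussian series. Time-symmetric statistics have been used in other settings, for example waiting times in \cite{SD21}. For the statistics of turning points see \cite{Ban23}.

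The closest results concern the probability of misjudging the direction of time from a path of duration $\delta$. Merhav and Kafri \cite{MK10} and Salazar \cite{Sal21} bound it from below using the fluctuation theorem. The best bound of this kind is $1/(1+e^{a})$, where $a\tanh(a/2)=\sigma\delta$. The two-point inequality behind it, combined with Lemma \ref{LemTurn} below, would give $L(\delta)\le1+\cosh a\sim\frac12e^{\sigma\delta}$. For jump processes, the parabolic bounds on current fluctuations \cite{GHPE16,PBS16} show that the error probability is at least $e^{-\sigma\delta/4+o(\delta)}$ as $\delta\to\infty$ with the process fixed. Finite-time bounds on generating functions are discussed in \cite{PRS17}. To our knowledge, the optimal finite-time bound on the error probability has not been identified before, and run lengths have not been related to $\sigma$.

We show that the error probability is at least $\Phi(-\sqrt{\sigma\delta/2})$, where $\Phi$ is the standard normal distribution function. A conditional mean-square version of this estimate gives
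\begin{equation}\label{eqIntro}
L(\delta)\le\Lambda\bigl(\sqrt{\sigma\delta/2}\bigr)\quad\text{for }\sigma\delta\ge2.3,
\qquad\text{where }\ \Lambda(\beta):=\frac1{2\Phi(\beta)\Phi(-\beta)} .
\end{equation}
Here $\Lambda(b\sqrt\delta)$ is the mean run length of $W_t+bt$ for a standard Brownian motion $W$. The bound is optimal already among components of planar ergodic SDEs of the form \eqref{eqSDE}. It grows like $\frac12\sqrt{\pi\sigma\delta}\,e^{\sigma\delta/4}$. For example, a mean run length of $20$ requires $\sigma\delta$ to be at least about $7.6$, where the two-point inequality gives about $3.5$. For $0<\sigma\delta<2.3$ our result is not exact: we prove \eqref{eqIntro} with an additional factor $1.07$.

The proof writes the overlap of the forward and backward laws as a Cauchy average of powers of tilted transition operators. These are self-adjoint by the Gallavotti--Cohen symmetry, in the form given by Lebowitz and Spohn \cite{LS99}. The operator concavity of the logarithm then controls the spectral measure of the overlap.

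Section \ref{SecResults} contains the main results, which are stated in Subsection \ref{SubMain} and proved in Subsection \ref{SubProofs}. Section \ref{SecFinite} treats the empirical mean run length at finite sample size, and Section \ref{SecAppl} gives consequences for multiscale diffusions and smooth data. Appendix \ref{SecApp} collects the facts on time reversal of SDEs that we use.

\section{Analytical results}\label{SecResults}

\begin{assumption}\label{AssM}
The process $\X=(\X_t)_{t\in\R}$ is a stationary Markov process on a Polish space $S$ with marginal law $\mu$. The observed process is $X_t=f(\X_t)$ with $f\colon S\to\R$ measurable, and the step size $\delta>0$ satisfies $P(X_\delta=X_0)=0$.
\end{assumption}

Let $P_t(x,\cdot)$ and $P_t^*(x,\cdot)$ be the conditional laws of $\X_t$ and $\X_{-t}$ given $\X_0=x$. Let $\pi_h$ and $\pi_h^*$ be the laws of $(\X_0,\X_h)$ and $(\X_h,\X_0)$. With $D$ denoting relative entropy, the \textit{entropy production rate} is
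\[
\sigma:=\limsup_{h\to0}\frac{D_h}{h},\qquad D_h:=D(\pi_h\|\pi_h^*).
\]
This agrees with the usual definition on path space, see \cite[Proposition 2.10]{DP23}.

As in \cite{LSTW26}, put $\Delta X_j:=X_{j\delta}-X_{(j-1)\delta}$ and let $T_1:=\min\{j\ge1:\Delta X_j\Delta X_{j+1}<0\}$ be the length of the first run. The \textit{mean run length} is
\[
L(\delta):=\frac1{P(\Delta X_1\Delta X_2<0)} .
\]
If $(\X_{j\delta})_j$ is ergodic, this is the almost sure limit of the average length of the first $J$ runs as $J\to\infty$, see the proof of \cite[Theorem 2.3]{LSTW26}. Some of our statements concern SDEs.

\begin{assumption}\label{AssS}
In addition to Assumption \ref{AssM}, $\X$ solves \eqref{eqSDE} on $S=\R^d$ with $\mathbf F$ locally Lipschitz and $\mathbf A\in\R^{d\times m}$. The measure $\mu$ has a positive $C^2$ density $\rho$, and
\[
\mathbf F=\tfrac12\mathbf A\mathbf A^\top\nabla\log\rho+\mathbf A\uu
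\]
with a continuous function $\uu\colon\R^d\to\R^m$, which we call the circulation.
\end{assumption}

Such a decomposition always exists if $\mathbf A$ has rank $d$. We write $\|\uu\|_p$ for the norm of $|\uu|$ in $L^p(\mu)$. By Lemma \ref{LemSDE}, $\sigma\le2\|\uu\|_2^2$.

\subsection{Mean and tail of the lengths of monotone runs}\label{SubMain}

Our first main result compares an arbitrary observable with Brownian motion with constant drift.

\begin{theorem}[Mean length of monotone runs]\label{ThmMean}
Suppose that Assumption \ref{AssM} holds with $\sigma<\infty$, and let $\beta:=\sqrt{\sigma\delta/2}$.
\begin{itemize}
\item[(a)] If $\sigma\delta\ge2.3$, then $L(\delta)\le\Lambda(\beta)$. In all cases, $L(\delta)\le1.07\,\Lambda(\beta)$.
\item[(b)] For every value of $\sigma\delta$, we have $\Phi(-\beta)\le P(X_\delta>X_0)\le\Phi(\beta)$.
\item[(c)] Under Assumption \ref{AssS}, $L(\delta)\le\Lambda(\|\uu\|_4\sqrt\delta)$ for every value of $\sigma\delta$.
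\end{itemize}
The bounds $\Lambda(\beta)$, $\Phi(\pm\beta)$ and $\Lambda(\|\uu\|_4\sqrt\delta)$ cannot be improved. For all $b,\delta>0$ there is a sequence of ergodic SDEs on $\R^2$ with $\mathbf A=\mathbf I$ and $\|\uu\|_\infty\le b$, hence $\sigma\le2b^2$, whose second components satisfy $L(\delta)\to\Lambda(b\sqrt\delta)$. For another observable of these SDEs, $P(X_\delta>X_0)\to\Phi(b\sqrt\delta)$.
\end{theorem}

In \cite[Theorem 2.2]{LSTW26} the first run is shown to be asymptotically geometric. At a fixed step size, a bound on $\sigma$ allows only logarithmic decay of its tail, while a bound on the circulation restores geometric decay.

\begin{theorem}[Length of the first monotone run]\label{ThmTail}
\leavevmode
\begin{itemize}
\item[(a)] Fix $\sigma_0,\delta>0$. Then
\[
\lim_{\ell\to\infty}\ \log\ell\cdot\sup P(T_1\ge\ell)=\frac{\sigma_0\delta}{4},
\]
where the supremum is over all $(\X,f)$ satisfying Assumption \ref{AssM} with $\sigma\le\sigma_0$. The same holds for the supremum over components of planar ergodic SDEs with $\sigma\le\sigma_0$.
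\item[(b)] Under Assumption \ref{AssS} with $\|\uu\|_\infty\le b$, we have $P(T_1\ge\ell)\le\Phi(b\sqrt\delta)^{\ell-1}$ for all $\ell\ge1$. This is optimal up to a factor of at most $2$.
\end{itemize}
\end{theorem}

\begin{remark}[Angular data]\label{RemAngle}
The proofs of the upper bounds use only that $\Delta X_j$ is an almost surely nonzero, antisymmetric function of $(\X_{(j-1)\delta},\X_{j\delta})$. They therefore also apply to angular increments reduced modulo $2\pi$, as in \cite[Remark 4.1]{LSTW26}.
\end{remark}

\subsection{Derivation of the analytical results}\label{SubProofs}

The central quantity is the total variation distance
\[
\tau(x):=\sup_{B}|P_\delta(x,B)-P^*_\delta(x,B)| .
\]
We first reduce Theorem \ref{ThmMean} to the first two moments of $\tau$ and estimate them by operator methods. We then prove an inequality for the number of runs, construct the extremal SDEs, and prove the two theorems.

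Inner products and norms refer to the complex space $L^2(\mu)$ unless stated otherwise. We put
\[
a(x):=P_\delta(x,\{f>f(x)\}),\qquad a^*(x):=P^*_\delta(x,\{f>f(x)\}),
\]
so that $|a-a^*|\le\tau$.

\begin{lemma}\label{LemTurn}
Under Assumption \ref{AssM},
\[
\frac1{L(\delta)}\ge\frac12\Bigl(1-\int\tau^2\,\dd\mu\Bigr)
\qquad\text{and}\qquad
|2P(X_\delta>X_0)-1|\le\int\tau\,\dd\mu .
\]
\end{lemma}

\begin{proof}
Given $\X_0$, the variables $\X_{-\delta}$ and $\X_\delta$ are independent. The direction changes at time $0$ if $X_{-\delta}$ and $X_\delta$ lie on the same side of $X_0$. This has conditional probability
\[
aa^*+(1-a)(1-a^*)=\tfrac12\bigl[1+(a+a^*-1)^2-(a-a^*)^2\bigr]\ge\tfrac12(1-\tau^2).
\]
Moreover, $\int(a-a^*)\,\dd\mu=2P(X_\delta>X_0)-1$ by stationarity.
\end{proof}

Let $\mathsf C(\dd\lambda)=\dd\lambda/(\pi(1+\lambda^2))$ be the standard Cauchy distribution. We use its characteristic function $e^{-|t|}$ and Craig's formula \cite{Cra91},
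\begin{equation}\label{eqCraig}
\int e^{-(1+\lambda^2)\beta^2/2}\,\mathsf C(\dd\lambda)=2\Phi(-\beta),\qquad\beta\ge0 .
\end{equation}
For even $n\ge2$ we also need
\begin{equation}\label{eqScalar}
e^{-y}-1/n\le(1-y/n)^n\le1,\qquad 0\le y\le2n .
\end{equation}
For $y\ge n$ the left side is nonpositive. For $y\le n$ we have $e^y(1-y/n)^n\ge(1-y^2/n^2)^n\ge1-y^2/n$, and $y^2e^{-y}\le1$.

\begin{lemma}\label{LemRep}
Let $n$ be even, let $h=\delta/n$, and suppose that $D_h<\infty$. There is a strongly continuous family $(G_\lambda)_{\lambda\in\R}$ of self-adjoint operators with $0\le G_\lambda\le2n$ such that
\[
H:=\int(I-G_\lambda/n)^n\,\mathsf C(\dd\lambda)
\]
has the following properties.
\begin{itemize}
\item[(i)] $H$ maps nonnegative functions to nonnegative functions, and $\tau\le1-H1$ holds $\mu$-a.e.
\item[(ii)] $0\le H\le I$ and $H+I/n\ge\int e^{-G_\lambda}\,\mathsf C(\dd\lambda)$ as quadratic forms.
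\item[(iii)] For $\mu$-almost all $x$,
\[
|G_\lambda1(x)|\le\frac{(1+\lambda^2)\,n}{8}\Bigl[D\bigl(P_h(x,\cdot)\|P_h^*(x,\cdot)\bigr)+D\bigl(P_h^*(x,\cdot)\|P_h(x,\cdot)\bigr)\Bigr].
\]
In particular, $\langle1,G_\lambda1\rangle\le(1+\lambda^2)nD_h/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the symmetric measure $\bar\pi:=(\pi_h+\pi_h^*)/2$ as $\mu(\dd x)Q(x,\dd y)$. Let $r:=\dd\pi_h/\dd\bar\pi$ and $r^*(x,y):=r(y,x)$. Then $r+r^*=2$, and $D_h<\infty$ gives $r,r^*>0$ almost everywhere. Furthermore, $P_h=rQ$ and $P_h^*=r^*Q$. With $\alpha:=(1+i\lambda)/2$, define
\[
K_\lambda g(x):=\int r(x,y)^{\alpha}\,r^*(x,y)^{1-\alpha}\,g(y)\,Q(x,\dd y).
\]
The weight $r^\alpha(r^*)^{1-\alpha}$ has modulus $\sqrt{rr^*}\le1$. Since $\bar\alpha=1-\alpha$, exchanging $x$ and $y$ conjugates it. Hence $K_\lambda$ is a self-adjoint contraction, and it is strongly continuous in $\lambda$ by dominated convergence. Put $G_\lambda:=n(I-K_\lambda)$. Then (ii) follows from \eqref{eqScalar} and the evenness of $n$.

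For (i), let $\mathbf Z_0=x,\mathbf Z_1,\dots,\mathbf Z_n$ be a Markov chain with kernel $Q$. Put $R:=\prod_{j=1}^n r(\mathbf Z_{j-1},\mathbf Z_j)$ and define $R^*$ in the same way from $r^*$. Then
\[
K_\lambda^ng(x)=\E_x\bigl[\sqrt{RR^*}\,e^{i\lambda\log(R/R^*)/2}\,g(\mathbf Z_n)\bigr].
\]
Integration with respect to $\mathsf C$ turns the exponential into $e^{-|\log(R/R^*)|/2}$, so
\begin{equation}\label{eqOverlap}
Hg(x)=\E_x\bigl[\min(R,R^*)\,g(\mathbf Z_n)\bigr].
\end{equation}
Now $R$ and $R^*$ are the densities of the conditional laws of $(\X_{jh})_{j=0}^n$ and $(\X_{-jh})_{j=0}^n$ given $\X_0=x$. Thus $1-H1(x)$ is the total variation distance of these laws. It is at least the distance $\tau(x)$ of their last marginals.

For (iii), note that $|\alpha(\alpha-1)|=(1+\lambda^2)/4$ and $|t^{\alpha-2}|=t^{-3/2}$. Taylor's formula gives, for $z>0$,
\[
|z^\alpha-1-\alpha(z-1)|\le\frac{1+\lambda^2}4\int_1^z(z-t)\,t^{-3/2}\,\dd t
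=\frac{1+\lambda^2}2(\sqrt z-1)^2\le\frac{1+\lambda^2}8(z-1)\log z .
\]
The last step is the Cauchy--Schwarz inequality for $\sqrt z-1=\int_1^z\dd t/(2\sqrt t)$. Insert $z=r/r^*$ and integrate with respect to $P_h^*(x,\cdot)$. The linear term vanishes and $z^\alpha$ integrates to $K_\lambda1(x)$, which proves the pointwise bound. Each of the two relative entropies has $\mu$-integral $D_h$.
\end{proof}

Let $\psi(\xi):=(1-e^{-\xi})^2$, and let $\xi_*$ be the positive solution of $e^\xi=1+2\xi$. The derivative of $\psi(\xi)/\xi$ has the sign of $1+2\xi-e^\xi$, and $\psi$ is concave on $[\log2,\infty)$. Hence
\[
\hat\psi(\xi):=\begin{cases}\kappa\xi,&0\le\xi\le\xi_*,\\ \psi(\xi),&\xi\ge\xi_*,\end{cases}
\qquad\kappa:=\frac{\psi(\xi_*)}{\xi_*}=\frac{4\xi_*}{(1+2\xi_*)^2},
\]
is a continuous, increasing and concave majorant of $\psi$. From $1.256<\xi_*<1.257$ we get $e^{-\xi_*}>0.284$ and $\kappa<0.41$.

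\begin{lemma}\label{LemKey}
Suppose that Assumption \ref{AssM} holds with $\sigma<\infty$, and let $\omega:=2\Phi(-\sqrt{\sigma\delta/2})$. Then
\[
\int\tau\,\dd\mu\le1-\omega\qquad\text{and}\qquad\int\tau^2\,\dd\mu\le\hat\psi(-\log\omega).
\]
Under Assumption \ref{AssS} we also have $\|\tau\|\le2\Phi(\|\uu\|_4\sqrt\delta)-1$.
\end{lemma}

\begin{proof}
For a bounded, positive and invertible operator $Y$, put $\mathcal J(Y):=\langle1,(\log Y)1\rangle$. We have
\begin{align*}
\mathcal J(Y)&=\int_0^\infty\Bigl(\frac1{1+t}-\langle1,(Y+t)^{-1}1\rangle\Bigr)\dd t,\\
\langle1,(Y+t)^{-1}1\rangle&=\sup_g\bigl(2\operatorname{Re}\langle g,1\rangle-\langle g,(Y+t)g\rangle\bigr).
\end{align*}
These formulas show the classical facts that $\mathcal J$ is increasing and satisfies Jensen's inequality for concave functions.

Take $n$ even and so large that Lemma \ref{LemRep} applies. Put $\xi_\lambda:=\langle1,G_\lambda1\rangle$ and $\omega_n:=\int e^{-\xi_\lambda}\,\mathsf C(\dd\lambda)$. By (iii) and \eqref{eqCraig},
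\[
\omega_n\ge2\Phi\Bigl(-\sqrt{nD_{\delta/n}/2}\Bigr),\qquad\text{so}\qquad\liminf_{n\to\infty}\omega_n\ge\omega .
\]
The operator $\int e^{-G_\lambda}\,\mathsf C(\dd\lambda)$ is the mean of $Y_\lambda:=\omega_ne^{\xi_\lambda}e^{-G_\lambda}$ under the probability measure $\omega_n^{-1}e^{-\xi_\lambda}\mathsf C(\dd\lambda)$. The $Y_\lambda$ are bounded above and below uniformly in $\lambda$, and $\mathcal J(Y_\lambda)=\log\omega_n$ for every $\lambda$. Thus (ii) gives
\[
\mathcal J(H+I/n)\ge\log\omega_n .
\]
The operator $\tilde H:=(H+I/n)/(1+1/n)$ has spectrum in $[1/(n+1),1]$. Let $\Xi$ be a random variable whose law is the spectral measure of $-\log\tilde H$ for the unit vector $1$. Then $\Xi\ge0$ and $\E\,\Xi\le1/n-\log\omega_n$. Since $I-H=(1+1/n)(I-\tilde H)$, property (i) yields
\begin{equation}\label{eqMoments}
\begin{aligned}
\int\tau\,\dd\mu&\le\langle1,(I-H)1\rangle=(1+1/n)\,\E(1-e^{-\Xi}),\\
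\int\tau^2\,\dd\mu&\le\|(I-H)1\|^2=(1+1/n)^2\,\E\,\psi(\Xi).
\end{aligned}
\end{equation}
Apply Jensen's inequality to $1-e^{-\xi}$ and to $\hat\psi$, and let $n\to\infty$. This proves the first two claims.

For the last claim we may assume $\|\uu\|_4<\infty$. The operators $P_t$ and $P_t^*$ are contractions on $L^2(\mu)$, so (iii) and Lemma \ref{LemSDE} give
\[
\|G_\lambda1\|\le\tfrac12(1+\lambda^2)\,\delta\,\|\uu\|_4^2 .
\]
The function $t\mapsto\psi(\sqrt t)$ is concave, because its derivative $e^{-y}(1-e^{-y})/y$ decreases in $y=\sqrt t$. Jensen's inequality for the spectral measure of $G_\lambda$ therefore gives $\|(I-e^{-G_\lambda})1\|\le1-e^{-\|G_\lambda1\|}$. By (i), \eqref{eqScalar} and \eqref{eqCraig},
\[
\|\tau\|\le\int\bigl\|\bigl(I-(I-G_\lambda/n)^n\bigr)1\bigr\|\,\mathsf C(\dd\lambda)\le\frac1n+1-2\Phi(-\|\uu\|_4\sqrt\delta).
\]
Let $n\to\infty$.
\end{proof}

\begin{remark}[Direction of time]\label{RemArrow}
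By \eqref{eqOverlap}, the number $\langle1,(I-H)1\rangle$ in \eqref{eqMoments} is the total variation distance between the law of $(\X_{j\delta/n})_{j=0}^n$ and that of its reversal. Suppose that $\X$ has continuous paths. Along $n=2^k$ these distances increase to the distance between the two laws on path space, which is therefore at most $1-\omega$. For the log-likelihood ratio $\Sigma$ of these laws, i.e., the entropy produced in $[0,\delta]$, this reads
\[
P(\Sigma<0)+\tfrac12P(\Sigma=0)\ge\Phi\bigl(-\sqrt{\sigma\delta/2}\bigr).
\]
This holds for every value of $\sigma\delta$. Brownian motion with constant drift on a circle gives equality.
\end{remark}

Let $M_N$ be the number of runs formed by $\Delta X_1,\dots,\Delta X_N$. For $z,t\in[0,1]$ put
\[
\gamma(z,t):=\tfrac12\Bigl(1+\sqrt{1-(1-t^2)(1-z^2)}\Bigr),
\]
which increases in $t$. For $z=0$ and reversible processes, the next lemma is the analogue of the bound of Sah, Sawhney and Zhao \cite{SSZ23} on directed paths in tournaments. Its proof is a form of the operator arithmetic--geometric mean inequality \cite{BK90}.

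\begin{lemma}\label{LemCount}
Under Assumption \ref{AssM}, for all $N\ge1$ and $z\in[0,1]$, with $0^0:=1$,
\[
\E\Bigl[z^{M_N-1}\prod_{j=1}^{N-1}\gamma\bigl(z,\tau(\X_{j\delta})\bigr)^{-1}\Bigr]\le1 .
\]
\end{lemma}

\begin{proof}
Choose unit vectors $v_{+},v_{-}\in\R^2$ with $v_+\cdot v_-=z$. Put $s_j:=\sgn\Delta X_j$, $e_j:=(\X_{(j-1)\delta},\X_{j\delta})$ and $\Gamma:=\gamma(z,\tau(\X_\delta))$. On the real space $L^2(\pi_\delta)$ define
\[
\mathcal Tg(e_1):=\E\bigl[\Gamma^{-1}(v_{s_1}\cdot v_{s_2})\,g(e_2)\bigm|e_1\bigr].
\]
The expectation in the lemma equals $\langle1,\mathcal T^{N-1}1\rangle$, so it suffices to show that $\|\mathcal T\|\le1$.

Given $g_1$ and $g_2$, let $y_i:=\E[g_i(e_i)v_{s_i}\mid\X_\delta]$. Conditional independence gives
\[
\langle g_1,\mathcal Tg_2\rangle=\E[\Gamma^{-1}y_1\cdot y_2]\le\tfrac14\E\bigl[\Gamma^{-1}|y_1+y_2|^2\bigr].
\]
Given $\X_\delta$, the signs $s_1$ and $s_2$ are positive with probabilities $1-a^*$ and $a$. Let $p$ be the mean of these two numbers, so that $|2p-1|\le\tau$. For a unit vector $w\in\R^2$, the Cauchy--Schwarz inequality gives
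\[
\bigl(w\cdot(y_1+y_2)\bigr)^2\le2\,w^\top\bigl(p\,v_+v_+^\top+(1-p)\,v_-v_-^\top\bigr)w\ \E\bigl[g_1(e_1)^2+g_2(e_2)^2\bigm|\X_\delta\bigr].
\]
The matrix has trace $1$ and determinant $p(1-p)(1-z^2)$. Its largest eigenvalue is therefore $\gamma(z,|2p-1|)\le\Gamma$. Hence $\langle g_1,\mathcal Tg_2\rangle\le\frac12(\|g_1\|^2+\|g_2\|^2)$, as required.
\end{proof}

The extremal processes move along the level sets of a very elongated potential.

\begin{lemma}\label{LemExample}
Let $\chi\colon[0,\infty)\to[0,b]$ be smooth with bounded derivative. Let $U_1,U_2$ be independent with density $e^{-2|y|}$, and put $U:=|U_1|+|U_2|$. There are ergodic SDEs on $\R^2$, indexed by $\varepsilon\in(0,1)$ and satisfying Assumption \ref{AssS} with $\mathbf A=\mathbf I$ and $\|\uu\|_\infty\le b$, such that the following holds as $\varepsilon\to0$.
\begin{itemize}
\item[(i)] $\limsup\|\uu\|_2^2\le\E\chi(U)^2$.
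\item[(ii)] For $f(\mathbf x)=x_2$, the process $X_t-X_0$ converges in law to $W_t+\sgn(U_1)\chi(U)t$, where $W$ is a standard Brownian motion independent of $(U_1,U_2)$.
\item[(iii)] For $f(\mathbf x)=\sgn(x_1)x_2$, its finite-dimensional laws converge to those of $W_t+\chi(U)t$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
V(\mathbf x):=\varepsilon\sqrt{1+x_1^2}+\varepsilon^2\sqrt{1+x_2^2},\qquad
\uu:=\frac{\chi(V)}{\varepsilon\sqrt{1+\varepsilon^2}}\,(-\partial_2V,\partial_1V),\qquad\mathbf F:=-\nabla V+\uu .
\]
Then $|\uu|\le\chi(V)$, and $\mathbf F$ is Lipschitz with $|\mathbf F|\le b+2$. Since $\operatorname{div}(e^{-2V}\uu)=0$, the density $\rho\propto e^{-2V}$ is invariant. The transition densities are positive. Hence all skeleton chains are ergodic, and neither observable has ties.

Under $\rho$, the pair $(\varepsilon X_0^{(1)},\varepsilon^2X_0^{(2)})$ converges in law to $(U_1,U_2)$. Thus $V(\X_0)$ converges in law to $U$, which gives (i). On a bounded time interval, $\sup_t|\X_t-\X_0|$ is bounded in probability, uniformly in $\varepsilon$. Therefore, with probability tending to one, $X^{(1)}_t$ keeps its sign on that interval. Moreover,
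\[
\sup_t\bigl|F_2(\X_t)-\sgn(X_0^{(1)})\,\chi(V(\X_0))\bigr|\to0\quad\text{in probability}.
\]
Since $\X_0$ is independent of the driving noise, (ii) and (iii) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMean}]
Put $\omega:=2\Phi(-\beta)$ and $\theta:=1-\omega$, so that $\Lambda(\beta)=2/(1-\theta^2)$. Parts (b) and (c) follow directly from Lemmas \ref{LemTurn} and \ref{LemKey}.

For (a), suppose first that $\omega\le e^{-\xi_*}$. This is the case if $\sigma\delta\ge2.3$, because $2\Phi(-\sqrt{1.15})<0.284$. Then $\hat\psi(-\log\omega)=\theta^2$, and the same two lemmas give $L(\delta)\le\Lambda(\beta)$.

Otherwise $\theta<0.72$ and $\int\tau^2\,\dd\mu\le-0.41\log(1-\theta)$. Since $1.07\cdot0.41<0.44$,
\[
1.07\Bigl(1-\int\tau^2\,\dd\mu\Bigr)-(1-\theta^2)\ge k(\theta):=0.07+\theta^2+0.44\log(1-\theta).
\]
The derivative $k'$ is positive between $\frac12-\sqrt{0.03}$ and $\frac12+\sqrt{0.03}$ and negative outside this interval. So the minimum of $k$ on $[0,0.72]$ is attained at $\frac12-\sqrt{0.03}$ or at $0.72$. The values there exceed $0.002$ and $0.02$, respectively. Hence $k(\theta)>0$ and $L(\delta)\le1.07\,\Lambda(\beta)$.

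For the optimality, apply Lemma \ref{LemExample} with $\chi\equiv b$. The increments of the limit processes have joint densities, so the probabilities of all sign patterns converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTail}]
We have $\{T_1\ge\ell\}=\{M_\ell=1\}$ almost surely, so Lemma \ref{LemCount} with $z=0$ gives
\begin{equation}\label{eqRun}
\E\Bigl[\one_{\{T_1\ge\ell\}}\prod_{j=1}^{\ell-1}\frac2{1+\tau(\X_{j\delta})}\Bigr]\le1 .
\end{equation}
Under the assumptions of (b), Lemma \ref{LemSDE} gives $(1+\tau)/2\le\Phi(b\sqrt\delta)$, and the bound follows. Lemma \ref{LemExample} with $\chi\equiv b$ gives examples with $P(T_1\ge\ell)\to\Phi(b\sqrt\delta)^\ell+\Phi(-b\sqrt\delta)^\ell$, which is at least half of the bound.

We turn to the upper bound in (a). Fix $c\in(0,1/2)$, let $\ell\ge2$, and put
\[
\epsilon:=\ell^{c-1},\qquad t:=(1-2c)\log\ell,\qquad B:=\{\tau>1-\epsilon\}.
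\]
Take $n$ as in Lemma \ref{LemRep}. By (i), $\langle\one_B,H\one_B\rangle\le\langle\one_B,H1\rangle\le\epsilon\mu(B)$. Since $\mathsf C([-c,c])\ge c/2$, property (ii) provides some $\lambda\in[-c,c]$ with
\[
\langle\one_B,e^{-G_\lambda}\one_B\rangle\le\frac2c\Bigl(\epsilon+\frac1n\Bigr)\mu(B).
\]
Let $\Pi$ be the spectral projection of $G_\lambda$ for $[0,t]$. Using (iii) for the second estimate, we get
\[
\|\Pi\one_B\|^2\le\frac{2e^t}c\Bigl(\epsilon+\frac1n\Bigr)\mu(B),\qquad
\|(I-\Pi)1\|^2\le\frac{(1+c^2)nD_{\delta/n}}{4t}.
\]
Now write $\mu(B)=\langle\Pi\one_B,1\rangle+\langle\one_B,(I-\Pi)1\rangle$, apply the Cauchy--Schwarz inequality, and let $n\to\infty$. This gives
\begin{equation}\label{eqMuB}
\sqrt{\mu(B)}\le\sqrt{\frac{2\ell^{-c}}c}+\sqrt{\frac{(1+c^2)\sigma_0\delta}{4(1-2c)\log\ell}} .
\end{equation}
Let $J$ be the number of $j\in\{1,\dots,\ell-1\}$ with $\X_{j\delta}\in B$. By Markov's inequality, the event $\{J\ge(1-c)(\ell-1)\}$ has probability at most $\mu(B)/(1-c)$. On its complement, at least $c(\ell-1)$ factors in \eqref{eqRun} are at least $e^{\epsilon/2}$, and the others are at least $1$. Therefore
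\[
P(T_1\ge\ell)\le\frac{\mu(B)}{1-c}+e^{-c\epsilon(\ell-1)/2}.
\]
Together with \eqref{eqMuB}, this bound is uniform in $(\X,f)$. Multiply by $\log\ell$, let $\ell\to\infty$, and then let $c\to0$.

For the lower bound, let $\ell$ be large. Define $b$ by $b^2\delta=2\log\ell$, and put
\[
w:=\frac{\sigma_0}{2b^2}=\frac{\sigma_0\delta}{4\log\ell}<1 .
\]
Since $U$ has a density, we can choose $\chi$ with $P(\chi(U)>0)<w$ and $P(\chi(U)=b)\ge(1-c)w$. For small $\varepsilon$, the SDEs of Lemma \ref{LemExample} then have $\sigma\le\sigma_0$. Their second components satisfy
\[
\lim_{\varepsilon\to0}P(T_1\ge\ell)\ge(1-c)\,w\,\Phi\bigl(\sqrt{2\log\ell}\bigr)^\ell .
\]
The last factor tends to $1$ as $\ell\to\infty$, because $\Phi(-\sqrt{2\log\ell})=o(1/\ell)$. Let $c\to0$.
\end{proof}

\section{The empirical mean run length}\label{SecFinite}

Consider data $X_0,X_\Delta,\dots,X_{N\Delta}$ and a subsampling factor $k$ with $2k\le N+1$. Let $M(k)$ be the total number of runs in the $k$ interlaced subsamples with step size $k\Delta$. The statistic in \cite[Algorithm 3.1]{LSTW26} is
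\[
\hat L(k):=\frac{N+1-k}{M(k)} .
\]
For bounded circulation, the comparison with Brownian motion with drift carries over to a single finite path, however slowly the process mixes.

\begin{corollary}[Finite samples]\label{CorFinite}
Suppose that Assumption \ref{AssS} holds with $\delta=k\Delta$ and $\|\uu\|_\infty\le b$. Put $\Lambda:=\Lambda(b\sqrt{k\Delta})$. Then, for all $c\in(0,1)$,
\[
P\Bigl(\hat L(k)\ge\frac{\Lambda}{1-c}\Bigr)\le\exp\Bigl(-\frac{c^2(N+1-2k)}{4k\Lambda}\Bigr).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{LemSDE}, $1-\tau^2\ge2/\Lambda$. Since $\sqrt{1-y}\le1-y/2$, this gives
\[
\gamma(z,\tau)\le1-\frac{1-z^2}{2\Lambda}\le\exp\Bigl(-\frac{1-z^2}{2\Lambda}\Bigr).
\]
Put $n':=(N+1-2k)/k$. Apply Lemma \ref{LemCount} to each subsample and combine the $k$ estimates by H\"older's inequality:
\[
\E\,z^{(M(k)-k)/k}\le\exp\Bigl(-\frac{n'(1-z^2)}{2\Lambda}\Bigr).
\]
The event in the corollary implies $(M(k)-k)/k\le(1-c)n'/\Lambda$. Use Markov's inequality with $z^2=1-c$ and the estimate $c+(1-c)\log(1-c)\ge c^2/2$.
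\end{proof}

Thus the curve $k\mapsto\hat L(k)$ also provides a test of the hypothesis $\|\uu\|_\infty\le b$ with a guaranteed level. A union bound makes the test simultaneous over $k\le k_{\max}$. Neither the dimension of $\X$ nor its unobserved components need to be known.

\section{Application to multiscale diffusions and smooth data}\label{SecAppl}

\subsection{Two-scale potentials}

A standard example in the subsampling literature \cite{PS07} is
\[
\dd X_t=-\bigl(V_0'(X_t)+\varepsilon^{-1}V_1'(X_t/\varepsilon)\bigr)\dd t+A\,\dd W_t ,
\]
with smooth potentials, $V_0$ confining and $V_1$ periodic. Its drift is of order $1/\varepsilon$, but its circulation is zero. Theorems \ref{ThmMean}(c) and \ref{ThmTail}(b) give $L(\delta)\le2$ and $P(T_1\ge\ell)\le2^{1-\ell}$ for all $\varepsilon$ and $\delta$, and Corollary \ref{CorFinite} applies with $\Lambda=2$. In this class, a mismatch of scales can show only as a mean run length below $2$. A significant excess over $2$ rules out the class, and also every other stationary reversible SDE satisfying Assumption \ref{AssS}.

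\subsection{The cost of smoothness}

The fiber data in \cite{LSTW26} show the opposite behavior, because the curves are smooth on small scales. Consider a continuous signal with stationary increments and a finite mean number $\nu>0$ of local extrema per unit time. A change of direction at time $0$ forces a local extremum in $(-\delta,\delta)$, so the mean run length of the signal is at least $1/(2\nu\delta)$. By Theorem \ref{ThmMean}(a), any stationary Markov model with the same mean run length at step size $\delta$ must satisfy
\[
\sigma\ge\frac{4-o(1)}{\delta}\,\log\frac1{\nu\delta}\qquad\text{as }\nu\delta\to0 .
\]
By the optimality statement, the constant $4$ cannot be increased. In particular, a single Markov model that reproduces these run lengths for all small $\delta$ has $\sigma=\infty$. This is consistent with the smooth lay-down model in \cite{LSTW26}, whose noise is degenerate.

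\section{Conclusion and outlook}

At a fixed step size, the length of monotone runs is limited by the irreversibility of the underlying dynamics. Brownian motion with constant drift is extremal for the probability of a rise at every value of $\sigma\delta$, and for the mean run length when $\sigma\delta\ge2.3$. Long individual runs are made most likely by concentrating the entropy production on a small part of the state space.

We expect that $L(\delta)\le\Lambda(\sqrt{\sigma\delta/2})$ also holds for $0<\sigma\delta<2.3$, but we have not proved it. By Lemma \ref{LemTurn}, it would suffice to replace $\hat\psi$ by $\psi$ in Lemma \ref{LemKey}. Our bounds give no information when $\sigma=\infty$, so models with degenerate noise, such as the fiber lay-down equations, will need a different measure of irreversibility.

\appendix
\section{Time reversal of SDEs with additive noise}\label{SecApp}

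We use the following result of Da Costa and Pavliotis \cite[Theorem 3.5]{DP23}, specialized to additive noise. Suppose that \eqref{eqSDE} has a locally Lipschitz drift and a global stationary solution with positive $C^2$ density $\rho$. Then the time reversal of this solution is a weak solution of \eqref{eqSDE} with $\mathbf F$ replaced by $-\mathbf F+\mathbf A\mathbf A^\top\nabla\log\rho$. Under Assumption \ref{AssS}, the reversed drift is $\mathbf F-2\mathbf A\uu$.

\begin{lemma}\label{LemSDE}
Suppose that Assumption \ref{AssS} holds. For $h>0$ and $\mu$-almost all $x$,
\[
D\bigl(P_h(x,\cdot)\|P_h^*(x,\cdot)\bigr)\le2\int_0^hP_t|\uu|^2(x)\,\dd t ,
\]
and the same holds with $P$ and $P^*$ exchanged. In particular, $\sigma\le2\|\uu\|_2^2$. If $\|\uu\|_\infty\le b$, then $\tau\le2\Phi(b\sqrt\delta)-1$ holds $\mu$-a.e.
\end{lemma}

\begin{proof}
Both drifts are locally Lipschitz, and by stationarity neither equation explodes from $\mu$-almost any starting point $x$. By Girsanov's theorem, the forward solution has the law of the reversed one on $[0,h]$ after reweighting with
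\[
\mathcal E_h=\exp\Bigl(-2\int_0^h\uu(\X_t)\cdot\dd\mathbf W_t-2\int_0^h|\uu(\X_t)|^2\,\dd t\Bigr).
\]
If the right side of the first claim is finite, it equals $\E_x[-\log\mathcal E_h]$. The claim then follows from the data processing inequality. The argument is symmetric in the two processes, and integration with respect to $\mu$ gives $D_h\le2h\|\uu\|_2^2$.

Now let $\|\uu\|_\infty\le b$. By the Dambis--Dubins--Schwarz theorem, $\mathcal E_\delta=e^{B_T-T/2}$ for a Brownian motion $B$ and a stopping time $T\le t_0:=4b^2\delta$. Since $|e^{B_t-t/2}-1|$ is a submartingale,
\[
\tau(x)\le\tfrac12\E_x|\mathcal E_\delta-1|\le\tfrac12\E\bigl|e^{B_{t_0}-t_0/2}-1\bigr|=2\Phi(b\sqrt\delta)-1 .\qedhere
\]
\end{proof}

\end{document}
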